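# Secure Coded Caching with $l$ Colluding Users: Subexponential Caches Force Load $l^{1-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers files from a library of $N\ge2$ files to $K$ users with caches. No coalition of at most $l<K$ users may learn anything about a file that none of its members requested. We prove an outer bound on the memory load $M$ and the communication load $R$ that holds for arbitrary codes, linear or not, and for every file length. It gives $R\log(2M)\ge l^{1-o(1)}$ whenever either $R$ or $\log(2M)$ is $l^{o(1)}$, and $R\log(2M)=\Omega(l^{3/5})$ in all cases. Consequently, for $2\le M\le 2^{l^{o(1)}}$ and all $N$ and $K$, the optimal load is $\max\{l,\min(K,N/M)\}$ up to a factor $l^{o(1)}$. At the other end of the tradeoff, load $l^{o(1)}$ requires memory $2^{l^{1-o(1)}}$, and this exponent is attained when $R\ge N$ and $K\le 2^{l^{o(1)}}$. The outer bound also applies to unconditionally secure broadcast encryption. A gap remains when $R$ and $\log M$ are both polynomial in $l$.

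## I. Introduction

Coded caching [1] lets one broadcast serve many users by exploiting what they stored before making their requests. When the files are sold separately, each user should obtain its own file and nothing else. Ravindrakumar et al. [2] introduced this requirement for users who act alone. For that model, the end points of the tradeoff and the whole three-user tradeoff are now known [3], [4]. So is the tradeoff up to a constant factor when the demands are also private [5].

Ma and Shao [6] allowed up to $l$ users to pool their caches. They gave a scheme whose load is always at least $l$, and they proved it optimal within a factor 12 when $K\le 3N$ and the memory is not too small. Their outer bound weakens when the library is small compared with the coalition. With two files it gives only $R\ge1$, however large $l$ is. This leaves open whether a load near $l$ is caused by collusion or by their particular scheme.

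The two-file problem is closely related to one-time broadcast encryption [7]. There, exponential key sizes are known to be necessary when the ciphertext is no longer than the message [8], [9]. For longer ciphertexts there are schemes that trade storage for communication [10]. The lower bounds of matching shape that we know of concern restricted schemes, in which users hold subsets of a pool of keys [11], [12]. Sun [13] proves entropic bounds for non-colluding eavesdroppers and points out the lack of converses for the general tradeoff.

This paper makes two contributions.

- We prove an outer bound for every $N\ge2$, with no restriction on the code or the file length. It shows that the scheme of [6] is optimal within a factor $l^{o(1)}$ for all $N$ and $K$ when $2\le M\le 2^{l^{o(1)}}$. It also shows that load $l^{o(1)}$ requires memory $2^{l^{1-o(1)}}$.
- The proof rests on an information inequality, Lemma 2, which holds under a strong data processing hypothesis. It takes the place of intersecting two subspaces, an operation that nonlinear codes do not permit.

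Several ingredients are borrowed. Common information is the usual route to Ingleton's inequality [14], and our auxiliary variables are relaxed versions of Wyner's [15]. Conditionally independent copies come from Zhang and Yeung [16]. They were iterated in [17] and, for approximate Ingleton inequalities, in [18]. Strong data processing goes back to [19]. Choosing an auxiliary variable by penalized maximization is in the spirit of [20], and revealing random variables to weaken correlations is the pinning idea of [21].

Section II states the model and Section III the results. Section IV describes the schemes used for comparison, Section V proves the outer bound, and Section VI concludes. The appendices prove the lemmas and corollaries.

## II. Problem Formulation

### A. System Description

The server holds $N\ge2$ independent files $W_1,\dots,W_N$, each consisting of $F$ uniform bits, together with private randomness. It first stores a cache $Z_k$ of at most $MF$ bits at each user $k\in[K]$. Given a demand vector $D=(d_1,\dots,d_K)\in[N]^K$, it broadcasts a message $X_D$ of at most $RF$ bits. Caches and messages are arbitrary functions of the files and the randomness. At most $l$ users collude, where $1\le l\le K-1$.

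### B. Formal Statement

All random variables take finitely many values. Logarithms are to base 2, and **entropies are measured in units of $F$ bits**. Thus $H(W_f)=1$, $H(Z_k)\le M$ and $H(X_D)\le R$. Write $Z_L=(Z_k:k\in L)$. For every $D$, every $k$ and every $L\subseteq[K]$ with $1\le|L|\le l$, we require

$$H(W_{d_k}\mid X_D,Z_k)=0, \tag{1}$$

$$I(W_{[N]};Z_L)=0, \tag{2}$$

$$I\big(W_{[N]\setminus\{d_k:k\in L\}};X_D,Z_L\big)=0. \tag{3}$$

**Definition 1.** A pair $(M,R)$ is achievable if such a code exists for some $F$. Let $R^*(M)$ be the infimum of the achievable $R$ at memory $M$. Let $M^*(R)$ be the infimum of the achievable $M$ at load $R$.

Conditions (1) and (2) give $R\ge1$. Conditions (1) and (3), applied to two users with different requests, give $M\ge1$.

The text of [6] allows up to $l$ colluders, but its displayed constraints mention only $|L|=l$. Under that weaker requirement, Theorem 2 below holds with $l$ replaced by $2\min(l,K-l)$, as shown at the end of Section V. In particular, it holds as stated when $K\ge 3l/2$.

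## III. Main Results

Asymptotic notation refers to $l\to\infty$, and the other parameters may vary with $l$. Put

$$R_0(M)=\max\{l,\ \min(K,N/M)\}.$$

The inner bounds come from known constructions. Part (a) evaluates the scheme of [6], and part (b) uses the keys of Fiat and Naor [7].

**Theorem 1.**

(a) If $M\ge2$, then $R^*(M)\le 6R_0(M)$.

(b) For every $q\in[K]$, the following pair is achievable:

$$M=N\sum_{i=0}^{l}\binom{q-1}{i},\qquad R=N\lceil K/q\rceil .$$

The main result is the outer bound.

**Theorem 2.** Let $N\ge2$ and $1\le l\le K-1$, and let $(M,R)$ be achievable. Put

$$n=\lceil\log(16M)\rceil,\qquad r=R+1,\qquad a=\min(n,r),\qquad b=\max(n,r).$$

Then, for every integer $j\ge1$,

$$l\le(16j)^{j+1}\,nr\,\max\big\{a^{j},\ a^{(j-1)/2}\,b^{1/j}\big\}. \tag{4}$$

Choosing $j$ gives three explicit forms.

**Corollary 1.** In the setting of Theorem 2, let $l\ge2$.

(a) $\displaystyle nr\ge l\cdot 2^{-16\sqrt{\log l\,\cdot\,\log(a\log l)}}$. In particular, $nr\ge l^{1-o(1)}$ whenever $a=l^{o(1)}$.

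(b) $nr\ge l^{3/5}/512$.

(c) For each $\varepsilon\in(0,1]$ there is a constant $c_\varepsilon>0$ such that $R\le l^{1-\varepsilon}$ implies $n\ge c_\varepsilon\, l^{\varepsilon^2/8}$.

The next corollary determines the optimal load, up to a subpolynomial factor, for all subexponential memory $M\ge2$.

**Corollary 2.** Let $N\ge2$, $2\le l<K$ and $M\ge2$. With $n=\lceil\log(16M)\rceil$,

$$\frac{R_0(M)}{\Delta}\le R^*(M)\le 6R_0(M),\qquad \Delta=2n\cdot2^{16\sqrt{\log l\,\cdot\,\log(n\log l)}}.$$

If $\log M=l^{o(1)}$, then $\Delta=l^{o(1)}$, uniformly in $N$ and $K$.

The last corollary describes the memory needed to bring the load well below $l$.

**Corollary 3.** Let $N\ge2$ and $l<K$.

(a) If $N\le R=l^{o(1)}$ and $\log K=l^{o(1)}$, then $\log M^*(R)=l^{1\pm o(1)}$.

(b) If $N=l^{o(1)}$ and $K=l^{1+o(1)}$, then $R^*(M)\le l^{1-\Omega(1)}$ if and only if $M\ge 2^{l^{\Omega(1)}}$.

**Remark 1.** Theorem 2 and Corollary 1 also hold for one-time broadcast encryption with $K>l$ users. In that model the keys $Z_k$ have entropy at most $M$ and are independent of a uniform message $W$. Every set $S\subseteq[K]$ has a ciphertext $X_S$ of entropy at most $R$. Each member of $S$ can decode $W$, and any $l$ or fewer users outside $S$ learn nothing about it.

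**Remark 2.** Suppose the right sides of (1) and (3) are relaxed to upper bounds $\varepsilon_1$ and $\varepsilon_2$, with $\eta=1-\varepsilon_1-\varepsilon_2>0$. Then (4) holds with $n=\lceil\log(16M/\eta)\rceil$ and $r=(R+1)/\eta$.

## IV. Caches Assignment and Communication Schemes

### A. The Scheme for Theorem 1(a)

*Placement.* Fix an integer $0\le\tau\le K-l$. Following [6], encode each file, with independent randomness, into $\binom K\tau$ shares indexed by the $\tau$-subsets of $[K]$. Each share has size $1/\binom{K-l}{\tau}$. All shares together determine the file, and any $\binom K\tau-\binom{K-l}\tau$ of them are independent of it. Give each $(\tau+1)$-subset an independent pad of the same size. A user stores the shares and pads whose index contains it.

*Transmission.* For each $(\tau+1)$-subset $Q$, send the sum of its pad and, over all $k\in Q$, the share of $W_{d_k}$ indexed by $Q\setminus\{k\}$.

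*Achievability.* Each $k\in Q$ knows every term except its own, so every user recovers all shares of its file. A packet whose index misses a coalition is hidden by its pad. Any other packet is determined by one member's cache and a share of that member's requested file. A coalition of at most $l$ users therefore sees too few shares of any other file to learn about it.

*Rate pair.* With $\rho=\binom K\tau/\binom{K-l}\tau$, the memory and load are

$$M_\tau=\rho\Big(1+\frac{(N-1)\tau}K\Big),\qquad R_\tau=\rho\,\frac{K-\tau}{\tau+1}.$$

Take $p=\min\{1/(4l),\,M/(4N)\}$ and $\tau=\lfloor pK\rfloor$. If $\tau\ge1$, then $K\ge4l$, so $\tau\le K-l$. A random $\tau$-set misses a fixed $l$-set with probability $1/\rho\ge1-l\tau/K\ge3/4$. Hence $M_\tau\le\frac43(1+M/4)\le M$ and

$$R_\tau\le\tfrac43\min(K,1/p)\le\tfrac{16}3R_0(M).$$

### B. The Scheme for Theorem 1(b)

*Placement.* Split the users into $\lceil K/q\rceil$ groups of size at most $q$. For each file $f$, group $G$ and set $E\subseteq G$ with $|E|\le l$, draw an independent $F$-bit key $\kappa_{f,G,E}$. Give it to the users in $G\setminus E$.

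*Transmission.* For each $f$ and $G$, let $G_f$ be the set of members of $G$ who do not request $f$, and send

$$W_f\oplus\bigoplus_{E\subseteq G_f,\ |E|\le l}\kappa_{f,G,E}.$$

*Achievability.* A member of $G$ who requests $f$ holds every key in this sum. Suppose no member of a coalition $L$ requests $f$. Then $\kappa_{f,G,L\cap G}$ occurs in this packet, occurs in no other packet, and is unknown to $L$. This proves (3), and (2) holds because the caches contain only keys. Counting keys and packets gives the stated pair. ∎

## V. Proof of the Outer Bound

We reveal a random coalition one member at a time. Alongside it we maintain $n$ nested records of information about the caches, built without knowledge of the future members. Record $i$ acquires information about the broadcast whenever each bit gained costs at most $2^i$ bits about the caches.

Given the coalition's caches alone, one more cache carries at least half a file of information about the broadcast and the protected file, on average. Given record $n$, it carries almost none. Lemmas 2 and 3 limit the drop between consecutive records, so $n$ must be large.

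### A. Auxiliary Variables

We say that $V$ is *drawn from* $U$ if it is the output of a channel with input $U$ and fresh independent randomness.

**Lemma 1.** Fix jointly distributed variables $U,G_h,G'_h$ and finitely many real numbers $c_h$. The functional

$$\Phi(V)=\sum_h c_h\,I(V;G_h\mid G'_h)$$

attains its maximum over all $V$ drawn from $U$. A maximizer $V$ satisfies $\Phi(V)\ge0$, and every $V'$ drawn from $(U,V)$ satisfies

$$\sum_h c_h\,I(V';G_h\mid G'_h,V)\le0 .$$

**Lemma 2.** Let $T,Z,B,C$ be random variables, and let $s>0$. Suppose that

$$I(T;V\mid C)\le s\,I(V;Z,B\mid C)\quad\text{for every $V$ drawn from }(Z,B,C). \tag{5}$$

Let $j\ge1$ be an integer, $0<\gamma<1$ and $\Lambda\ge\gamma^{-j}$, and put $\beta=\Lambda^{-j}\gamma^{-j(j-1)/2}$. Then $d=I(T;Z\mid C)-I(T;Z\mid B,C)$ satisfies both

$$d\le j\gamma\,I(T;Z\mid C)+\beta\,I(T;B\mid Z,C)+j\Lambda s\,I(Z;B\mid C) \tag{6}$$

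and

$$d\le j\gamma\,I(T;B\mid C)+\beta\,I(T;Z\mid B,C)+j\Lambda s\,I(Z;B\mid C). \tag{7}$$

Both lemmas are proved in Appendix A. To interpret Lemma 2, suppose $Z$ and $B$ had a common function $V$ carrying all their mutual information given $C$, as subspaces do. Then $d\le I(T;V\mid C)\le s\,I(Z;B\mid C)$. The lemma approximates this conclusion for arbitrary variables.

### B. A Random Coalition

Let $m=\lceil l/2\rceil$, so that $2m\le K$. For $t\in[m]$, choose $A_t$ uniformly from $\{2t-1,2t\}$. The choices are independent of one another, of the files and of the server's randomness. Write $A=(A_1,\dots,A_m)$ and $A_{<t}=(A_1,\dots,A_{t-1})$.

In the demand $D(A)$, the users $A_1,\dots,A_m$ request $W_1$ and all other users request $W_2$. Put

$$\Theta=(Z_1,\dots,Z_K),\qquad Y=(X_{D(A)},W_2),\qquad T=(A,Y),\qquad S_t=(A_t,Z_{A_t}).$$

Then $H(Y\mid A)\le r$.

Set $C_t^0=(S_1,\dots,S_{t-1})$, and let $C_0^i$ be constant. For $t=1,\dots,m$, and within each $t$ for $i=1,\dots,n$, put $P_t^i=(C_{t-1}^i,C_t^{i-1})$. Draw $V_t^i$ from $(\Theta,P_t^i)$ so as to maximize

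$$I(V;T\mid P_t^i)-2^{-i}I(V;\Theta\mid P_t^i),$$

and set $C_t^i=(P_t^i,V_t^i)$. Thus $C_t^i$ consists of $S_1,\dots,S_{t-1}$ and all $V_{t'}^{i'}$ with $t'\le t$ and $i'\le i$.

Lemma 1 gives

$$I(V_t^i;\Theta\mid P_t^i)\le 2^i\,I(V_t^i;T\mid P_t^i) \tag{8}$$

and

$$I(V;T\mid C_t^i)\le2^{-i}I(V;\Theta\mid C_t^i)\quad\text{for every $V$ drawn from }(\Theta,C_t^i). \tag{9}$$

Inequality (9) also holds for $i=0$, by data processing.

By construction, the whole record $C_t^n$ is drawn from $(\Theta,A_{<t})$. This has two consequences.

- **(F1)** The tuple $(A_t,\dots,A_m)$ is independent of $(\Theta,C_t^n)$.
- **(F2)** Given $(\Theta,A_{<t})$, the variable $T$ is independent of $(C_t^n,V)$ for every $V$ drawn from $(\Theta,C_t^n)$.

Below, $\operatorname{avg}$ denotes the average over the $2m$ pairs $(t,k)$ with $t\in[m]$ and $k\in\{2t-1,2t\}$.

**Lemma 3.** For every $i\in[n]$,

$$\operatorname{avg}\ I(Z_k;C_t^i\mid C_t^{i-1})\le\frac{2^i r}{m}.$$

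The proof is in Appendix B.

### C. Proof of Theorem 2

Define

$$g_i=\operatorname{avg}\ I(T;Z_k\mid C_t^i),\qquad 0\le i\le n .$$

*The two ends.* Fix $(t,k)$. Since $A$ is independent of $\Theta$,

$$I(T;Z_k\mid C_t^0)=I(Y;Z_k\mid A,C_t^0).$$

Consider a value $\alpha$ of $A$ with $\alpha_t\ne k$, and put $L=\{\alpha_1,\dots,\alpha_{t-1}\}$. User $k$ requests $W_2$, whereas no member of $\{\alpha_1,\dots,\alpha_m\}$ does. By (1) and (3),

$$I(X_{D(\alpha)},W_2;Z_k\mid Z_L)\ge I(W_2;Z_k\mid X_{D(\alpha)},Z_L)=1. \tag{10}$$

The event $A_t\ne k$ has probability $1/2$, which bounds $g_0$ from below. For $g_n$, take $V=Z_k$ in (9). We obtain

$$g_0\ge\tfrac12,\qquad g_n\le2^{-n}M\le\tfrac1{16}. \tag{11}$$

*Applying Lemma 2.* Take

$$Z=Z_k,\qquad B=C_t^i,\qquad C=C_t^{i-1},\qquad s=2^{-(i-1)} .$$

To check (5), let $V$ be drawn from $(Z,B,C)$. The variable $C$ contains $A_{<t}$, so (F2) shows that $V$ is independent of $T$ given $(\Theta,C)$. Hence $(T,\Theta,C,V)$ has the same law as if $V$ were drawn from $(\Theta,C)$. By (9) and data processing,

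$$I(T;V\mid C)\le s\,I(V;\Theta\mid C)\le s\,I(V;Z,B\mid C).$$

Choose

$$\gamma=\frac1{16ja},\qquad \Lambda=(16j)^j\max\{a^j,\ a^{(j-1)/2}b^{1/j}\}.$$

Then $\Lambda\ge\gamma^{-j}$, and

$$j\gamma=\frac1{16a},\qquad \beta\le\frac{(16j)^{-j(j+1)/2}}{b}\le\frac1{16b}.$$

By Lemma 3, the last term of (6) or (7) has average at most $\delta=2j\Lambda r/m$.

If $n\le r$, use (6) and put $u_i=\operatorname{avg}I(T;C_t^i\mid Z_k,C_t^{i-1})$. If $n>r$, use (7) and put $u_i=\operatorname{avg}I(T;C_t^i\mid C_t^{i-1})$. In both cases,

$$g_{i-1}-g_i\le\frac{\max(g_{i-1},g_i)}{16n}+\frac{u_i}{16r}+\delta .$$

It follows that

$$g_i\ge\Big(1-\frac1{16n}\Big)g_{i-1}-\frac{u_i}{16r}-\delta, \tag{12}$$

since (12) is trivial when $g_i\ge g_{i-1}$.

*Summing over the records.* By the chain rule, $\sum_i u_i$ is the average of either $I(T;C_t^n\mid Z_k,C_t^0)$ or $I(T;C_t^n\mid C_t^0)$. By (F1), the component $A$ of $T$ contributes nothing to these quantities. Each is therefore at most $H(Y\mid A)\le r$.

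Iterating (12) and using (11), we get

$$\frac1{16}\ge g_n\ge\frac{15}{16}\cdot\frac12-\frac1{16}-n\delta .$$

Thus $n\delta\ge11/32$, and

$$l\le2m\le12\,j\Lambda\, nr .$$

This implies (4). ∎

The proof used the code only through $H(Z_k)\le M$, $H(Y\mid A)\le r$ and (10). This gives the three variants stated earlier.

- For Remark 1, take $Y=(X_S,W)$ with $S=[K]\setminus\{A_1,\dots,A_m\}$.
- For Remark 2, the left side of (10) is at least $\eta$. Measure entropies in units of $\eta F$ bits.
- If (3) is imposed only for $|L|=l$, take $m=\min(l,K-l)$ and let $l-m$ further users always request $W_1$. Exactly $l$ users then request $W_1$, so (10) still holds.

## VI. Conclusion

Against $l$ colluders, a nearly linear load is unavoidable at subexponential memory, even with two files, nonlinear coding and arbitrarily long files. For $2\le M\le2^{l^{o(1)}}$, the scheme of [6] is therefore optimal within a factor $l^{o(1)}$ for all $N$ and $K$. Subpolynomial load requires memory $2^{l^{1-o(1)}}$.

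We have not obtained a constant-factor characterization. We also have not determined the tradeoff when $R$ and $\log M$ are both polynomial in $l$. For two files and $K=O(l)$, Theorem 1(b) achieves $R\log M=O(l)$ throughout that range, while our uniform lower bound is $\Omega(l^{3/5})$.

## Appendix A. Proofs of Lemmas 1 and 2

### Proof of Lemma 1

If $V$ is drawn from $U$, the law of $(G_h,G'_h)$ given $V=v$ is a linear function of the posterior $P_{U|V=v}$. Hence

$$\Phi(V)=\text{const}+\sum_vP(v)\,\varphi(P_{U|V=v})$$

for a continuous function $\varphi$ on the probability simplex. Every finite mixture of posteriors with mean $P_U$ arises from some channel. The convex hull of the graph of $\varphi$ is compact, so the maximum over such mixtures is attained.

A constant variable has value zero, so a maximizer has $\Phi(V)\ge0$. Finally, $(V,V')$ is also drawn from $U$. The last claim is $\Phi(V,V')-\Phi(V)\le0$, expanded by the chain rule. ∎

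### Proof of Lemma 2

Throughout, every information quantity is conditioned on $C$, and every channel has $C$ as an additional input. We omit $C$ from the notation. Hypothesis (5) and

$$d=I(T;Z)+I(T;B)-I(T;Z,B)$$

are symmetric in $Z$ and $B$. It therefore suffices to prove (6). Put $g=I(T;Z)$ and $x=I(Z;B)$.

*Construction.* Let $\beta_0=\beta$ and $\beta_{h+1}=\Lambda\gamma^h\beta_h$ for $0\le h<j$. Then $\beta_j=1$. Each ratio $\Lambda\gamma^h$ is at least $1/\gamma$, so $\beta_h\le\gamma$ for $h<j$.

Set $B_0=B$. For $0\le h<j$, use Lemma 1 to draw $B_{h+1}$ from $(Z,B_h)$ so as to maximize

$$\Phi_h(V)=(1-\gamma)I(V;Z)-I(V;Z\mid B_h)-\beta_h I(V;B_h\mid Z).$$

Define

$$d_h=g-I(T;Z\mid B_h),\qquad w_h=I(T;B_h\mid Z).$$

Then $d_0=d$, and the chain rule gives $d_h+w_h=I(T;B_h)$.

*The information in $B_h$.* Every $V$ satisfies

$$I(V;Z)-I(V;Z\mid B_h)=I(Z;B_h)-I(Z;B_h\mid V)\le I(Z;B_h).$$

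Since $\Phi_h(B_{h+1})\ge0$, it follows that

$$\gamma\,I(B_{h+1};Z)+\beta_h\,I(B_{h+1};B_h\mid Z)\le I(Z;B_h). \tag{13}$$

By induction, $I(Z;B_h)\le\gamma^{-h}x$. Using $\beta_h\le\gamma$ in (13), we also get

$$I(B_{h+1};Z,B_h)\le\frac{x}{\gamma^h\beta_h}=\frac{\Lambda x}{\beta_{h+1}} .$$

By composing channels, $B_{h+1}$ is drawn from $(Z,B)$, so (5) applies to it. Data processing gives $I(B_{h+1};Z,B)\le I(B_{h+1};Z,B_h)$. Therefore

$$\beta_h(d_h+w_h)=\beta_h\,I(T;B_h)\le\Lambda sx,\qquad 1\le h\le j. \tag{14}$$

*The change in $d_h$.* Draw $T'$ from $(Z,B_h)$ according to the conditional law of $T$ given $(Z,B_h)$. Both $T$ and $T'$ are independent of $B_{h+1}$ given $(Z,B_h)$. Hence they have the same joint law with $(Z,B_h,B_{h+1})$. Lemma 1 with $V'=T'$ gives

$$(1-\gamma)I(T;Z\mid B_{h+1})\le I(T;Z\mid B_h,B_{h+1})+\beta_h\,I(T;B_h\mid Z,B_{h+1}).$$

Because $I(T;B_{h+1}\mid Z,B_h)=0$, the two informations on the right are at most $I(T;Z\mid B_h)$ and $w_h$, respectively. Rearranging,

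$$d_h\le\gamma g+(1-\gamma)d_{h+1}+\beta_hw_h,\qquad 0\le h<j. \tag{15}$$

*Downward induction.* We claim that

$$d_h\le(j-h)\gamma g+(j-h+1)\Lambda sx,\qquad 1\le h\le j .$$

For $h=j$, this follows from (14), since $\beta_j=1$ and $w_j\ge0$. Let $1\le h<j$. If $d_h\le0$, the claim is trivial. Otherwise (14) gives $\beta_hw_h\le\Lambda sx$, and the claim follows from (15) and the case $h+1$.

Finally, (15) with $h=0$ gives

$$d_0\le j\gamma g+\beta w_0+j\Lambda sx,$$

which is (6). ∎

## Appendix B. Proof of Lemma 3

Fix $i$, and write

$$c_t=I(V_t^i;\Theta\mid P_t^i),\qquad \sigma_t=I(\Theta;C_t^i\mid C_t^{i-1}),\qquad \mu_t=\frac12\sum_{k=2t-1}^{2t}I(Z_k;C_t^i\mid C_t^{i-1}).$$

We show that $\sum_t\mu_t\le\sum_tc_t\le2^ir$.

The variable $P_t^i$ contains $A_{<t}$, so (F1) gives

$$I(V_t^i;T\mid P_t^i)=H(Y\mid A,P_t^i)-H(Y\mid A,C_t^i).$$

Since $P_{t+1}^i$ contains $C_t^i$, these terms sum to at most $H(Y\mid A)\le r$. By (8), $\sum_tc_t\le2^ir$.

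By (F1), $A_t$ is independent of $(\Theta,C_t^i)$. Each $Z_k$ is a function of $\Theta$. The chain rule therefore gives

$$I(\Theta;C_t^i\mid C_t^{i-1},S_t)=\sigma_t-\mu_t. \tag{16}$$

In particular, $\sigma_m-\mu_m\ge0$.

For $t<m$, we have $C_{t+1}^{i-1}=(C_t^{i-1},S_t,U)$, where $U=(V_{t+1}^1,\dots,V_{t+1}^{i-1})$. This $U$ is drawn from $(\Theta,C_t^{i-1},S_t)$, so it is independent of $C_t^i$ given those variables. Together with (16), this gives

$$I(\Theta;C_t^i\mid C_{t+1}^{i-1})\le I(\Theta,U;C_t^i\mid C_t^{i-1},S_t)=\sigma_t-\mu_t .$$

Hence

$$\sigma_{t+1}=I(\Theta;C_t^i\mid C_{t+1}^{i-1})+c_{t+1}\le\sigma_t-\mu_t+c_{t+1}.$$

Since $\sigma_1=c_1$ and $\sigma_m\ge\mu_m$, summing over $t$ gives $\sum_t\mu_t\le\sum_tc_t$. Dividing by $m$ proves the lemma. ∎

## Appendix C. Proofs of the Corollaries

Since $M,R\ge1$, we have $a\ge2$, $b\ge4$ and $ab=nr$.

### Proof of Corollary 1

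(a) The claim is trivial if $b\ge l$, so assume $b<l$. Put $u=\log b$ and $v=\log(au)$. Then $u\ge2$ and $2\le v\le2u$. Choose $j=\lceil\sqrt{u/v}\,\rceil$. We have

$$j\le(1+\sqrt2)\sqrt{u/v},\qquad j\le u,\qquad \log(16ja)\le4+v\le3v .$$

By (4), $l/(ab)\le(16ja)^{2j}b^{1/j}$. Therefore

$$\log\frac l{ab}\le6jv+\frac uj\le16\sqrt{uv}\le16\sqrt{\log l\cdot\log(a\log l)} .$$

(b) If $b\le a^2$, take $j=1$. Then $l\le256\,ab^2\le256(ab)^{5/3}$. If $b>a^2$, take $j=2$. Then

$$l\le2^{15}ab\max\{a^2,\sqrt{ab}\}\le2^{15}(ab)^{5/3}.$$

In both cases $ab\ge l^{3/5}/512$.

(c) If $n>r$, part (b) gives $n^2\ge l^{3/5}/512$, which suffices. If $n\le r$, take $j=\lceil2/\varepsilon\rceil$. Since $r\le2l^{1-\varepsilon}$, inequality (4) gives

$$l\le(16jn)^{j+1}r^{1+1/j}\le4(16jn)^{j+1}\,l^{1-\varepsilon/2}.$$

As $j+1\le4/\varepsilon$, it follows that $n\ge l^{\varepsilon^2/8}/(64j)$. ∎

### Proof of Corollary 2

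The upper bound is Theorem 1(a). For the lower bound, let $(M,R)$ be achievable. Corollary 1(a), with $a\le n$ and $r\le2R$, gives $R\ge l/\Delta$. Since $\Delta\ge12$, it remains to show that $R\ge\min(K,N/M)/12$.

If $N<3M$, this follows from $R\ge1$. Otherwise we use the cut-set argument of [1]. Put $q=\min(K,\lfloor N/(3M)\rfloor)$ and $v=\lfloor N/q\rfloor$, so that $v\ge2M$. A set of $q$ users can decode $qv$ distinct files from their caches and $v$ broadcasts. Thus $vR+qM\ge qv$, and

$$R\ge q/2\ge\min(K,N/M)/12 .\qquad ∎$$

### Proof of Corollary 3

(a) Here $a\le R+1=l^{o(1)}$, so Corollary 1(a) gives $\log M^*(R)\ge l^{1-o(1)}$. Theorem 1(b) with $q=K$ achieves load $N\le R$ with memory at most $NK^l=2^{l^{1+o(1)}}$.

(b) The "only if" direction follows from Corollary 1(c). Conversely, suppose $M\ge2^{l^\varepsilon}$ for a fixed $\varepsilon\in(0,1]$. Apply Theorem 1(b) with $q=\lfloor l^\varepsilon/2\rfloor$. For large $l$ its memory is at most $N2^q\le M$, and its load is $N\lceil K/q\rceil=l^{1-\varepsilon+o(1)}$. ∎
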